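# A Short Proof of the Near-Optimality of Identical Quantizers in Parallel Distributed Detection

Claude

*Autonomous unpublished manuscript*

**Abstract—**Bayes testing of two mutually absolutely continuous hypotheses is considered for a system of $n$ sensors that observe i.i.d. data and send $m$-ary messages to a fusion center. Chen and Papamarcou showed that requiring all sensors to use the same quantizer increases the minimum error probability by at most a constant factor. A short, self-contained proof of their theorem is given. It rests on two facts about the tilted distribution of the messages: the probability that a given sensor overturns the decision is controlled by the Bayes error, and the expected number of such sensors is at least of order $\sqrt n$. No normal approximation is used, and quantizers with large log-likelihood ratios need no separate treatment. Both minimum error probabilities are shown to be of exact order $n^{-1/2}e^{-n\rho}$, where $\rho$ is the best Chernoff exponent of a quantizer.

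**Index Terms—**Distributed detection, quantization, Bayes error, Chernoff exponent, pivotal sensors.

## I. INTRODUCTION

In a parallel distributed detection system, sensor $i$ observes $Y_i$ and forwards an $m$-ary message $U_i=g_i(Y_i)$. A fusion center then uses $U_1,\dots,U_n$ to choose between two hypotheses. The observations are i.i.d., with marginal $P$ under $H_0$ and $Q$ under $H_1$, and $H_0$ has prior probability $\pi$. The study of such systems goes back to Tenney and Sandell [10].

The design is much easier if all the quantizers $g_i$ are the same, so it is useful to know the cost of this restriction. Let $\gamma_n^*(\pi)$ be the least error probability over all systems, and $\gamma_n^\diamond(\pi)$ the least over identical-quantizer systems. Tsitsiklis [11] showed that these quantities can differ, but have the same exponent under a second-moment condition. Chen and Papamarcou [4, Theorem 5] removed that condition and proved the much finer statement

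$$
\liminf_{n\to\infty}\frac{\gamma_n^*(\pi)}{\gamma_n^\diamond(\pi)}>0\qquad\text{for all }\pi\in(0,1).\tag{1.1}
$$

The proof in [4] applies the Berry–Esseen theorem to bounded log-likelihood ratios, and most of its length goes into quantizers for which no uniform bound is available. These are moved to a separate subsystem, conditioned on not producing rare messages, and compared with $(m-1)$-ary quantizers. We know of no other proof of (1.1). The closest later result is that of Zhou and Li [12, Theorem 2.1], who bound the Bayes error from both sides for independent, nonidentical observations. They also use normal approximation, and they assume finite divergences together with conditions on the tilted moments and the tilting parameter.

The proof given here counts *pivotal* sensors, namely those whose removal reverses the outcome of the likelihood-ratio test. Let $M$ be the Chernoff bound of a system and $\gamma$ its error probability. Under the tilted distribution, each sensor is pivotal with probability $O(\gamma/M)$, however large its log-likelihood ratio may be. On the other hand, in any competitive system the total log-likelihood ratio fluctuates about zero on the scale $\sqrt n$. This forces the expected number of pivotal sensors to be at least of order $\sqrt n$, so $\gamma$ is at least of order $M/\sqrt n$. One covariance computation gives the matching upper bound. The only tools are Hölder's inequality and elementary moment estimates.

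Several ingredients are borrowed.

- Tilting is classical [5], [1], and is also the starting point of [4].
- Correlating a sum with its own sign is the device of Gotsman and Linial [6] for Boolean threshold functions. See [2, Sect. 2] for the resulting lower bound on influences, and [7] for comparisons between the boundary and the measure of a Boolean halfspace.
- The upper bound adapts the concentration-inequality argument from Stein's method [3, Ch. 3].
- The pointwise estimate behind Lemma 1(i) is familiar; a version appears in [9, proof of Lemma 4].

Our contribution is to bound pivotal probabilities by the Bayes error (Lemma 2) and to derive (1.1) from that bound. Everything needed is proved below.

Section II sets up the model, and Section III contains two lemmas. The theorem is proved in Section IV, and Section V closes with some comments.

## II. GENERAL BACKGROUND

### A. Observations and Quantizers

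*Assumption 1:* $P$ and $Q$ have the same null sets.

We write $L=dP/dQ$. The additional nondegeneracy condition of [4, Assumption 2] is not needed.

A quantizer is a measurable map $g$ from the observation space to $\{1,\dots,m\}$. Independent randomization at the sensors is covered by appending to each observation a uniform random variable, which does not change $L$. The output distributions $P_g$ and $Q_g$ have a common support, to which all sums are restricted. We put $X_g=\log(P_g/Q_g)$.

Fix any nonempty class $\mathcal G$ of quantizers. A *system* is a vector $\mathbf g=(g_1,\dots,g_n)\in\mathcal G^n$. Its message vector has distributions

$$
p(u)=\prod_{i=1}^n P_{g_i}(u_i),\qquad q(u)=\prod_{i=1}^n Q_{g_i}(u_i).
$$

With the best fusion rule, its error probability is

$$
\gamma(\mathbf g)=\sum_u\,[\pi p(u)]\wedge[(1-\pi)q(u)],
$$

where $\wedge$ denotes minimum and $\vee$ will denote maximum. We define $\gamma_n^*(\pi)$ as the infimum of $\gamma(\mathbf g)$ over all systems, and $\gamma_n^\diamond(\pi)$ as the infimum subject to $g_1=\dots=g_n$.

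*Remark:* The class $\mathcal G$ may consist of all randomized quantizers, all deterministic ones, or the deterministic likelihood-ratio quantizers used in [4]. These choices give the same $\gamma_n^*(\pi)$. Indeed, once the fusion rule and the other quantizers are fixed, the error has the form $E_Q[\alpha_{g(Y)}L+\beta_{g(Y)}]$, which is minimized by selecting the lowest of $m$ affine functions of $L$.

### B. Overlap and Chernoff Exponents

The prior can be removed by working with the *overlap* $\omega(\mathbf g)=\sum_u p(u)\wedge q(u)$. With $\pi_0=\pi\wedge(1-\pi)$,

$$
\pi_0\,\omega(\mathbf g)\le\gamma(\mathbf g)\le\omega(\mathbf g).\tag{2.1}
$$

For $s\in[0,1]$, let

$$
\Phi_g(s)=\sum_u P_g(u)^sQ_g(u)^{1-s},\qquad \Phi(s)=E_Q[L^s],\qquad \kappa=E_Q[L\wedge1]>0 .
$$

Every single quantizer $g$ satisfies

$$
\kappa\le\omega(g)\le\Phi_g(s)\le1\qquad\text{and}\qquad\Phi(s)\le\Phi_g(s).\tag{2.2}
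$$

To see this, note that on each cell $A$ of $g$ we have $\int_A(L\wedge1)\,dQ\le P(A)\wedge Q(A)$ and, by Hölder's inequality, $\int_AL^s\,dQ\le P(A)^sQ(A)^{1-s}$. The other two inequalities follow from $x\wedge y\le x^sy^{1-s}\le sx+(1-s)y$.

The Chernoff exponent of $g$ and its best value are

$$
\rho(g)=-\log\min_{0\le s\le1}\Phi_g(s),\qquad \rho=\sup_{g\in\mathcal G}\rho(g).
$$

If $\rho=0$, then $P_g=Q_g$ for every $g$, all systems have error $\pi_0$, and (1.1) is trivial. We therefore assume $\rho>0$, so that $\kappa\le e^{-\rho}<1$.

### C. The Tilted Distribution

Given a system and $s\in[0,1]$, set

$$
M(s)=\prod_{i=1}^n\Phi_{g_i}(s),\qquad R(u)=\frac{p(u)^sq(u)^{1-s}}{M(s)} .
$$

From now on, $E$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to $R$. This is a product distribution on a finite set, so the variables $X_i=X_{g_i}(U_i)$ are independent. Their sum is $S=\log(p/q)$. For $0<s<1$, direct substitution gives

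$$
E[S]=\frac{M'(s)}{M(s)},\qquad \omega(\mathbf g)=M(s)\,E[k(S)],\quad\text{where }k(x)=e^{(1-s)x}\wedge e^{-sx}.\tag{2.3}
$$

## III. BAYES TESTING: PRELIMINARIES

### A. Uniform Estimates for One Sensor

Put $\lambda=e^{-\rho/4}$, and call $g$ *informative at $s$* if $\Phi_g(s)\le\lambda$. By Assumption 1 and dominated convergence, $\Phi$ is continuous on $[0,1]$, with $\Phi(0)=\Phi(1)=1$. We can thus fix $a\in(0,1/2)$ such that $\Phi>\lambda$ outside $[a,1-a]$. By (2.2),

$$
g\text{ is informative at }s\quad\Longrightarrow\quad s\in[a,1-a].\tag{3.1}
$$

**Lemma 1:** There are constants $B<\infty$ and $\delta\in(0,1/2)$ such that, for every quantizer $g$ and every $s\in[a,1-a]$:

(i) $E[X_g^4]\le B^4$;

(ii) if $g$ is informative at $s$, then $R\{X_g\ge\delta\}\ge\delta$ and $R\{X_g\le-\delta\}\ge\delta$.

*Proof:* (i) We have $P_g^sQ_g^{1-s}\le(P_g\vee Q_g)e^{-a|X_g|}$ and $\Phi_g(s)\ge\kappa$. So we may take $B^4=(2/\kappa)\sup_{x\ge0}x^4e^{-ax}$.

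(ii) Let $\epsilon=(1-\lambda)/2$. By Assumption 1, there is $\delta\in(0,\epsilon]$ such that $P(A)\vee Q(A)\ge\epsilon$ implies $P(A)\wedge Q(A)\ge\delta$ for every event $A$. If $g$ is informative at $s$, then $\omega(g)\le\lambda$ by (2.2), and hence

$$
2\epsilon\le1-\omega(g)=\sum_uP_g(u)\big(1-e^{-X_g(u)}\big)^+\le\epsilon+P_g\{X_g\ge\epsilon\}.
$$

It follows that $Q_g\{X_g\ge\epsilon\}\ge\delta$. On this event $R=Q_ge^{sX_g}/\Phi_g(s)\ge Q_g$, which gives the first bound. For the second, interchange $P$ with $Q$ and $s$ with $1-s$. $\square$

### B. An Inequality for Pivotal Sensors

Let $f(x)=1$ for $x>0$ and $f(x)=-1$ for $x\le0$. Sensor $i$ is *pivotal* on the event

$$
D_i=\{f(S)\ne f(S-X_i)\}.
$$

On $D_i$, the hypothesis preferred by the full system is the one rejected by the other $n-1$ sensors. This lets us charge the larger of the two likelihoods to the error of those sensors.

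**Lemma 2:** For every system, every $s\in[0,1]$ and every $i$,

$$
R(D_i)\le\frac{\omega(\mathbf g)}{\kappa M(s)} .
$$

*Proof:* Write $u=(u_i,v)$, $p(u)=P_{g_i}(u_i)p'(v)$ and $q(u)=Q_{g_i}(u_i)q'(v)$. Fix $v$.

If $p'(v)\le q'(v)$, then $p\vee q=p$ at every point $(u_i,v)\in D_i$. The sum of $p\vee q$ over these points is therefore at most $p'(v)$. If $p'(v)>q'(v)$, then $p\vee q=q$ at these points, and the sum is at most $q'(v)$. Thus

$$
M(s)R(D_i)=\sum_{D_i}p^sq^{1-s}\le\sum_{D_i}p\vee q\le\sum_vp'(v)\wedge q'(v).
$$

Finally, $p\wedge q\ge(P_{g_i}\wedge Q_{g_i})(p'\wedge q')$ pointwise, an observation also used in [4, Lemma 7]. Summing over $u$ and using (2.2) gives $\omega(\mathbf g)\ge\kappa\sum_vp'(v)\wedge q'(v)$. $\square$

## IV. BAYES TESTING: MAIN RESULT

**Theorem 1:** Under Assumption 1, and with $\rho>0$, there are constants $0<c\le C<\infty$ such that for all $n\ge1$ and $\pi\in(0,1)$,

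$$
\pi_0\,c\,\frac{e^{-n\rho}}{\sqrt n}\;\le\;\gamma_n^*(\pi)\;\le\;\gamma_n^\diamond(\pi)\;\le\;C\,\frac{e^{-n\rho}}{\sqrt n}.\tag{4.1}
$$

In particular, $\gamma_n^*(\pi)/\gamma_n^\diamond(\pi)\ge\pi_0c/C$ for every $n$, and (1.1) holds.

*Proof:* By (2.1), it suffices to estimate overlaps. Steps 1–3 show that every system has $\omega(\mathbf g)\ge c\,e^{-n\rho}/\sqrt n$. Step 4 gives the upper bound.

*Step 1. Choice of the Tilt:* We will take $c\le1/2$, so we need only consider systems with

$$
\omega(\mathbf g)\le\tfrac12e^{-n\rho}.\tag{4.2}
$$

Let $s$ minimize $M$ on $[0,1]$. The Cauchy–Schwarz inequality, used as in Le Cam's bound [8], yields

$$
M(s)\le M(\tfrac12)=\sum_u\sqrt{(p\wedge q)(p\vee q)}\le\sqrt{2\omega(\mathbf g)}\le\lambda^{2n}.
$$

If exactly $N$ of the quantizers are informative at $s$, then $M(s)\ge\kappa^N\lambda^{n-N}\ge\kappa^N\lambda^n$. Hence $\kappa^N\le\lambda^n$, that is,

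$$
N\ge\theta n,\qquad\text{where }\theta=\frac{\log\lambda}{\log\kappa}>0.
$$

In particular $N\ge1$, so $s\in[a,1-a]$ by (3.1). The minimum is therefore interior, and $E[S]=0$ by (2.3).

*Step 2. Spread of the Sum:* By Lemma 1(ii), each informative sensor has $\operatorname{Var}X_i\ge\delta^3$, whatever the sign of its mean. Thus $E[S^2]\ge\theta\delta^3n$.

By Lemma 1(i), every sensor has $\operatorname{Var}X_i\le B^2$ and $E[(X_i-EX_i)^4]\le16B^4$. By independence,

$$
E[S^4]\le16nB^4+3n(n-1)B^4\le16n^2B^4 .
$$

Hölder's inequality $E[S^2]\le(E|S|)^{2/3}(E[S^4])^{1/3}$ now gives

$$
\operatorname{Cov}(S,f(S))=E|S|\ge b\sqrt n,\qquad\text{where }b=\frac{(\theta\delta^3)^{3/2}}{4B^2}.\tag{4.3}
$$

*Step 3. Counting Pivotal Sensors:* Put $h=2B^2/b$, and write $X_i=V_i+W_i$ with $V_i=X_i\mathbf 1\{|X_i|\le h\}$. The $W_i$ are independent, and $E[W_i^2]\le B^4/h^2$. By Cauchy–Schwarz,

$$
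\operatorname{Cov}\Big(\sum_iW_i,\,f(S)\Big)\le\frac{B^2\sqrt n}{h}=\frac{b\sqrt n}{2}.
$$

Since $V_i$ is independent of $S-X_i$,

$$
\operatorname{Cov}(V_i,f(S))=E\big[(V_i-EV_i)\big(f(S)-f(S-X_i)\big)\big]\le4h\,R(D_i).
$$

Combining these two bounds with (4.3) and Lemma 2, we obtain

$$
\frac{b\sqrt n}{8h}\le\sum_{i=1}^nR(D_i)\le\frac{n\,\omega(\mathbf g)}{\kappa M(s)}.
$$

With $c=\frac12\wedge\frac{\kappa b}{8h}$, this gives the lower bound:

$$
\omega(\mathbf g)\ge\frac{c\,M(s)}{\sqrt n}\ge\frac{c}{\sqrt n}\exp\Big\{-\sum_{i=1}^n\rho(g_i)\Big\}\ge\frac{c\,e^{-n\rho}}{\sqrt n}.\tag{4.4}
$$

*Step 4. Identical Quantizers:* Now take any $g\in\mathcal G$ and $s$ such that $g$ is informative at $s$, and let all $n$ sensors use $g$. With $k$ as in (2.3), define the increasing function $F(x)=\int_0^xk(t)\,dt$. By (3.1), $|F|\le1/a$. Since $k(x+t)\ge e^{-|t|}k(x)$ and $\delta<1/2$, we also have

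$$
F(x+\delta)-F(x-\delta)\ge\delta\,k(x).
$$

Let $X$ and $X'$ be copies of $X_1$ under $R$, independent of each other and of $S$, and put $T=S+X$. Then

$$
\operatorname{Cov}(X,F(T))=E\big[(X-X')\big(F(S+X)-F(S+X')\big)\mathbf 1\{X>X'\}\big]\ge2\delta^4E[k(S)].
$$

The inequality comes from restricting the nonnegative integrand to $\{X\ge\delta,\ X'\le-\delta\}$, which has probability at least $\delta^2$ by Lemma 1(ii).

On the other hand, $T$ is a sum of $n+1$ i.i.d. terms. By symmetry and Cauchy–Schwarz,

$$
\operatorname{Cov}(X,F(T))=\frac{\operatorname{Cov}(T,F(T))}{n+1}\le\frac{B}{a\sqrt{n+1}} .
$$

Thus $E[k(S)]\le C/\sqrt n$ with $C=B/(2a\delta^4)$. By (2.1) and (2.3),

$$
\gamma_n^\diamond(\pi)\le C\,\frac{\Phi_g(s)^n}{\sqrt n}.
$$

Since $e^{-\rho}<\lambda$, the infimum of $\Phi_g(s)$ over informative pairs $(g,s)$ is $e^{-\rho}$. Taking this infimum completes the proof. $\square$

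The same estimates recover the description of optimal systems in [4, Corollary 2].

**Corollary 1:** Fix $\pi\in(0,1)$. For systems attaining $\gamma_n^*(\pi)$, the sum $\sum_i(\rho-\rho(g_i))$ is bounded uniformly in $n$. Hence, for each $\epsilon>0$, the number of sensors with $\rho(g_i)<\rho-\epsilon$ is bounded.

*Proof:* By (2.1) and (4.1), an optimal system has $\omega(\mathbf g)\le Ce^{-n\rho}/(\pi_0\sqrt n)$. If $n\ge(2C/\pi_0)^2$, then (4.2) holds, and (4.4) bounds the sum by $\log[C/(c\pi_0)]$. For the finitely many smaller $n$, the sum is at most $n\rho$. $\square$

## V. CONCLUDING REMARKS

Large log-likelihood ratios cause no difficulty here, for two reasons. First, the tilt of a competitive system stays away from $0$ and $1$, so its tilted moments are bounded even when the moments under $P$ and $Q$ are not. Second, Lemma 2 holds regardless of how far a pivotal sensor moves the sum.

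The proof does not require $\rho$ to be attained, and the alphabet size enters none of the estimates. The only property of $\lambda$ that was used is $e^{-\rho/4}\le\lambda<1$. If $P\ne Q$ and $\rho_2>0$ is the best exponent of a binary quantizer, then $\lambda=e^{-\rho_2/4}$ serves for the class of all $m$-ary quantizers, for every $m\ge2$. For these classes, the constants in (4.1) can therefore be chosen to depend on $P$ and $Q$ alone.

We have not tried to optimize the constants. The example in [4, Appendix B] shows that the ratio in (1.1) need not converge to one.
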